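\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BT}{\mathcal{B}(\mathbf{G},\mathbb{K})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ObsVar}{ObsVar}
\DeclareMathOperator{\Cone}{Cone}
\DeclareMathOperator{\supp}{Supp}

\begin{document}

\title[Concentration of maps into Euclidean buildings]{Sharp concentration of Lipschitz maps with values in Euclidean buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much concentration of measure is lost when the target of a Lipschitz map is a Euclidean building instead of an $\R$-tree or a Hadamard manifold. If $h$ is the Coxeter number, the Izeki--Nayatani invariant of the building is at most $1-4/h^2$, and this value is attained in every irreducible crystallographic type. In Gaussian tail estimates the dimension $m$ is replaced by $mh^2$, and this order is optimal. The main tool is a map of a Weyl chamber onto an orthant with the least possible distortion, $h/2$.
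\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

This paper concerns the L\'evy--Milman concentration of maps with values in Euclidean buildings (the terminology is collected in Section 2).

Let $f$ be a map from an mm-space $X$ to a CAT$(0)$-space $N$. Its expectation $\E(f)$ is the barycenter of its law, and its variance $\Var(f)$ is the mean of $d(f,\E(f))^2$. Funano \cite{funano} derived Gaussian tail estimates for Sturm's inductive mean \cite{sturm} from the following principle: if the real $1$-Lipschitz functions on $X$ concentrate, then so do the $1$-Lipschitz maps $X\to N$. He used it for two kinds of targets. For $\R$-trees it costs a universal constant, and for $m$-dimensional Hadamard manifolds it costs a factor $m$ in the variance. Behind the second case is an observation of Gromov \cite{gromov} (see also \cite{funano2}): the inverse of the exponential map at the barycenter is a $1$-Lipschitz map to a Euclidean space which preserves the variance.

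For independent variables, Brunel and Serres \cite{bs} have since obtained dimension-free tail estimates in all CAT$(0)$-spaces. The principle itself does not extend so far. Kondo's cones over expanders \cite{kondo} show that its cost is unbounded already in dimension two.

Euclidean buildings are the higher rank analogues of $\R$-trees, and for them Gromov's observation fails in general. Izeki and Nayatani \cite{in} measured the failure by an invariant $\delta(N)\in[0,1]$ (Definition \ref{delta}). Every finitely supported probability measure on $N$ has a $1$-Lipschitz image in a Hilbert space which keeps the fraction $1-\delta(N)$ of its variance. The invariant vanishes for $\R$-trees and Hadamard manifolds, and its computation for buildings was left open in \cite{in}. Izeki, Kondo and Nayatani \cite{ikn} bounded it for the building of $\mathrm{PGL}_n(\mathbb{Q}_p)$ by a constant less than $1$ depending only on $n$. Toyoda \cite{toyoda} proved that $\delta<1$ for geodesically complete spaces with a proper cocompact action, and Naor and Silberman \cite{ns} obtained related Poincar\'e inequalities from the finiteness of the Nagata dimension. We find the exact constant in every rank and every type.

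We say that a CAT$(0)$-space has \emph{type $(m,h)$}, where $h\geq2$, if each of its tangent cones has dimension at most $m$ and is a product of a Euclidean space and of cones over irreducible spherical buildings with Coxeter numbers at most $h$. Thus $\R$-trees have type $(1,2)$ and $m$-dimensional Hadamard manifolds have type $(m,2)$. An $m$-dimensional Euclidean building, discrete or not, has type $(m,h)$, where $h$ is the largest Coxeter number of an irreducible factor of its finite Weyl group. We write $\BT$ for the Bruhat--Tits building of a split simple group $\mathbf G$ over a complete discretely valued field $\mathbb K$.

\begin{thm}\label{main1}
$(1)$ If $N$ has type $(m,h)$, then
\[
\delta(N)\leq 1-\frac{4}{h^2}.
\]
$(2)$ Let $h$ be the Coxeter number of $\mathbf G$. If the residue field of $\mathbb K$ contains $\mathbb F_q$, then
\[
\delta(\BT)\geq 1-\Big(\frac{\pi}{h\omega}\Big)^2,\qquad\text{where }\ \omega:=\arccos\Big(\frac{2\sqrt q}{q+1}\cos\frac{\pi}{h}\Big).
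\]
In particular, $\delta(\BT)=1-4/h^2$ if the residue field contains arbitrarily large finite fields, and $\delta(\mathcal B(\mathbf G,\mathbb Q_p))\to1-4/h^2$ as $p\to\infty$.
\end{thm}

For example, over the completed maximal unramified extension of $\mathbb Q_p$ the invariant equals $1-4/n^2$ for $\mathrm{SL}_n$ and $224/225$ for $E_8$. For the residue field $\mathbb F_q$ the two bounds differ by $O(h^{-2}q^{-1/2})$, and we do not determine the exact value for a fixed $q$. By \cite{in}, part (1) implies that Wang's nonlinear spectral gap of any finite graph with respect to $N$ is at least $4/h^2$ times the linear one.

The second theorem gives the cost of the concentration principle. Here $\ObsVar(X)$ is the supremum of the variances of the real $1$-Lipschitz functions on $X$.

\begin{thm}\label{main2}
$(1)$ Let $N$ have type $(m,h)$, let $X$ be an mm-space with $\ObsVar(X)<\infty$, and let $f:X\to N$ be $1$-Lipschitz. Then
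\[
\Var(f)\leq\frac{mh^2}{2}\ObsVar(X).
\]
If $X$ is $\sigma$-subgaussian, then for any $r>0$ we have
\[
\mu_X\big(\{d(f,\E(f))\geq h\sigma\sqrt{m/2}+r\}\big)\leq e^{-r^2/(2\sigma^2)}.
\]
$(2)$ Let $\mathbf G$ have rank $m$ and Coxeter number $h$, and let the residue field of $\mathbb K$ contain $\mathbb F_q$. There are a compact mm-space $X$ and a $1$-Lipschitz map $f:X\to\BT$ such that
\[
\Var(f)\geq c\,mh^2\ObsVar(X)>0,
\]
where $c>0$ is universal. If $q$ is large enough in terms of $m$, then moreover $X$ is $\sigma$-subgaussian for some $\sigma$ with $\Var(f)\geq c\,mh^2\sigma^2$.
\end{thm}

Since $m<h\leq4m$ in part (2), a $p$-adic building of dimension $m$ behaves as a target like a Euclidean space of dimension about $m^3$. This exceeds the dimension of the corresponding real symmetric space, which is about $m^2$.

The inductive mean $s_n:N^n\to N$ is $(1/n)$-Lipschitz for the $\ell^1$-distance \cite[Lemma 3.1]{funano}. Part (1), applied to this distance divided by $n$, therefore gives an estimate which needs no independence.

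\begin{cor}
Let $N$ have type $(m,h)$, and let $Y=(Y_1,\dots,Y_n)$ be a process with values in a separable subset of $N$ whose law is $D\sqrt n$-subgaussian for the $\ell^1$-distance. Then for any $r>0$ we have
\[
\mathbb P\Big(d\big(s_n(Y),\E(s_n(Y))\big)\geq hD\sqrt{\frac{m}{2n}}+r\Big)\leq e^{-nr^2/(2D^2)}.
\]
\end{cor}

Both upper bounds come from a statement in Euclidean geometry.

\begin{thm}\label{main3}
Let $C\subset\R^m$ be a closed Weyl chamber of an irreducible finite reflection group with Coxeter number $h$. There is a positively homogeneous bijection $\Phi:C\to[0,\infty)^m$, whose $i$-th coordinate vanishes exactly on the $i$-th wall, such that
\[
|\Phi(x)|=\frac2h|x|\quad\text{and}\quad\frac2h|x-x'|\leq|\Phi(x)-\Phi(x')|\leq|x-x'|
\]
for all $x,x'\in C$. No bijection which matches the walls in this way has distortion less than $h/2$.
\end{thm}

We construct $\Phi$ from a system of Wiener--Hopf equations. The construction was suggested by the canonical coordinates of the Frobenius structure of Saito and Dubrovin on the orbit space \cite{dubrovin}, which in type $A$ are the critical values of a polynomial. No result of that theory is used.

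\section{Preliminaries}

\subsection{Basics of CAT$(0)$-spaces and buildings}
Our references are \cite{bh,sturm} for CAT$(0)$-spaces and \cite{ab,kl} for buildings. CAT$(0)$-spaces are assumed complete, and measures have separable support.

Let $\nu$ be a probability measure with finite second moment on a CAT$(0)$-space $N$. The function $z\mapsto\int d(z,y)^2d\nu(y)$ has a unique minimum point $b(\nu)$, the \emph{barycenter}, and its minimum is $\Var(\nu)$. The barycenter lies in every closed convex set which carries $\nu$. The variance inequality \cite[Proposition 4.4]{sturm} reads
\begin{equation}\label{varineq}
\int d(z,y)^2d\nu(y)\geq\Var(\nu)+d(z,b(\nu))^2.
\end{equation}

In a Euclidean cone we write $0$ for the vertex and $|x|:=d(0,x)$. For nonzero $x,x'$ we have
\begin{equation}\label{cone}
d(x,x')^2=(|x|-|x'|)^2+|x||x'|\,d\big(x/|x|,x'/|x'|\big)^2.
\end{equation}
The natural map $\log_b$ from $N$ to its tangent cone $T_bN$ is $1$-Lipschitz, and $|\log_by|=d(b,y)$. If $b=b(\nu)$, the first variation formula \cite[II.3.6]{bh} gives $\int|\log_by|\cos\angle(\log_by,z)\,d\nu(y)\leq0$ for every nonzero $z\in T_bN$. Hence
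\begin{equation}\label{first}
\int d(\log_by,z)^2d\nu(y)\geq\Var(\nu)+|z|^2\qquad(z\in T_bN).
\end{equation}

Let $C\subset\R^m$ be as in Theorem \ref{main3}, with $m\geq2$ and hence $h\geq3$. Let $\alpha_1,\dots,\alpha_m$ be the inner unit normals of its walls. Their Gram matrix is $G=I-B$, where $B_{ii}=0$ and $B_{ij}=\cos(\pi/m_{ij})\geq0$ for $i\neq j$. The coordinates $a_i=\langle\alpha_i,x\rangle$ identify $C$ with $[0,\infty)^m$, and $|x|^2=\langle G^{-1}a,a\rangle$. We split $\{1,\dots,m\}=I_+\sqcup I_-$ so that $B_{ij}=0$ when $i,j$ lie in the same part. The next lemma describes the Coxeter plane.

\begin{lem}[{cf.~\cite[Section 3.17]{hum}}]\label{coxeter}
We have $\|B\|=\cos(\pi/h)$, and $Bp=\cos(\pi/h)p$ for a vector $p$ with positive entries. There is a unit speed arc $\zeta:[0,\pi/h]\to C$ on the unit sphere such that $\zeta(0)$ lies on all the walls indexed by $I_+$ and $\zeta(\pi/h)$ lies on all the walls indexed by $I_-$.
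\end{lem}

Spherical buildings need not be thick. A building of rank one is any nonempty set, and its Coxeter number is $2$. A spherical building $\Delta$ is a flag complex. Its cone $\Cone(\Delta)$ is glued from copies of $C$, one for each chamber, and carries the length metric. We write $(c,x)$ for the point $x\in C$ in the copy of the chamber $c$, and $v_i(c)$ for the vertex of $c$ opposite to the $i$-th wall. The tangent cones of Euclidean buildings have the form stated in the introduction by \cite[Sections 3.3 and 4.4]{kl}.

Let $\Delta_q$ be the spherical building of $\mathbf G(\mathbb F_q)$. The link of a special vertex of $\BT$ is the building of $\mathbf G$ over the residue field. So if this field contains $\mathbb F_q$, then $\BT$ contains a convex isometric copy of a closed ball about $0$ in $\Cone(\Delta_q)$. The group $\mathbf G(\mathbb F_q)$ is transitive on the chambers and fixes no point of this cone other than $0$.

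For a flag complex $\Delta$ with vertex set $V$, the \emph{orthant space} $O(\Delta)$ consists of $0$ and all $\xi\in[0,\infty)^V$ whose support is a simplex. It is a union of Euclidean orthants, and with the resulting polyhedral metric $d_O$ it is a Euclidean cone. With $|\cdot|$ the norm of $\ell^2(V)$, we have
\begin{equation}\label{root2}
|\xi-\eta|\leq d_O(\xi,\eta)\leq\sqrt2\,|\xi-\eta|.
\end{equation}
To see the second inequality, move the coordinates in the common support linearly. Meanwhile, at constant speed, shrink the other coordinates of $\xi$ to zero and then grow those of $\eta$. If $V$ is finite, a Lipschitz curve in $O(\Delta)$ has the same length in the two metrics, because almost every time is a limit of other times at which the curve lies in the same orthant.

\subsection{Invariants of mm-spaces and of their targets}
An \emph{mm-space} is a complete separable metric space $X$ with a Borel probability measure $\mu_X$. It is \emph{$\sigma$-subgaussian} if every $1$-Lipschitz function $u:X\to\R$ is integrable and satisfies
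\[
\int e^{\lambda(u-\E(u))}d\mu_X\leq e^{\sigma^2\lambda^2/2}\qquad(\lambda\in\R).
\]
This implies $\ObsVar(X)\leq\sigma^2$ and $\mu_X(\{u\geq\E(u)+r\})\leq e^{-r^2/(2\sigma^2)}$.

We say that $X$ satisfies $T_2(L)$ if $W_2(\nu,\mu_X)^2\leq L\,H(\nu|\mu_X)$ for all probability measures $\nu$. Here $W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy.

\begin{thm}[{cf.~\cite{tal}, \cite[Chapter 6]{ledoux}}]\label{t2}
The uniform measure on $[-1,1]$ satisfies $T_2(L)$ for some $L$. The property $T_2(L)$ passes to $\ell^2$-products, and it implies that the space is $\sqrt{L/2}$-subgaussian.
\end{thm}

\begin{dfn}[{\cite{in}}]\label{delta}
Let $\nu$ be a finitely supported probability measure on a CAT$(0)$-space $N$ with $\Var(\nu)>0$. A \emph{realization} of $\nu$ is a $1$-Lipschitz map $\psi$ from $\supp\nu$ to a Euclidean space such that $|\psi(y)|=d(b(\nu),y)$. We put
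\[
\delta(\nu):=\inf_\psi\frac{|\int\psi\,d\nu|^2}{\Var(\nu)}\quad\text{and}\quad\delta(N):=\sup_\nu\delta(\nu).
\]
\end{dfn}

\section{Proof of the main theorems}

\subsection{From a Weyl chamber to an orthant}

\begin{proof}[Proof of Theorem \ref{main3}]
The case $m=1$ is trivial, so let $m\geq2$. We shall parametrize the interiors of the chamber and of the orthant by one parameter $r\in\R^m$.

The even function $k(s):=(2\pi\cosh(s/2))^{-1}$ satisfies
\[
\int_\R k(s)\,ds=1,\qquad\int_\R k(s)e^{s/h}ds=\frac1{\cos(\pi/h)},\qquad|k'|\leq\frac k2.
\]
For $w:\R\to\R^m$ put $Kw:=B(k*w)$. The operator $K$ has norm at most $\cos(\pi/h)<1$ on $L^1(\R;\R^m)$ and on $L^\infty(\R;\R^m)$. By Lemma \ref{coxeter}, the function $y^0(s):=e^{s/h}p$ satisfies $Ky^0=y^0$.

Given $r\in\R^m$, define
\[
(Pw)_i:=w_i1_{(r_i,\infty)},\qquad Q:=1-P,\qquad R:=\sum_{n\geq0}(KP)^nK.
\]
Then $R=K+KPR$, and $R$ has a nonnegative kernel with $R_{ij}(s,s')=R_{ji}(s',s)$. The operator $KP$ on $L^1\cap C_b$ depends continuously on $r$ in norm. Hence $R_{ij}(\cdot,s')\in L^1\cap C_b$ depends continuously on $(r,s')$.

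Since $Qy^0\in L^1\cap L^\infty$, we can put
\[
y:=y^0-RQy^0.
\]
The function $y-y^0$ is bounded, and
\[
KPy=KPy^0-(R-K)Qy^0=y.
\]
It follows that $y=\lim_n(KP)^ny^0$. Thus $0\leq y\leq y^0$, and $y$ is nonincreasing in each $r_j$. All components of $y$ are positive for large $s$, so the equation $y=KPy$ shows that they are positive everywhere. Define
\[
a_i(r):=\int_{-\infty}^{r_i}y_i(s)\,ds\quad\text{and}\quad\phi_i(r):=y_i(r_i),
\]
and let $x(r)\in C$ be the point with $\langle\alpha_i,x(r)\rangle=a_i(r)$. The map $\Phi$ will send $x(r)$ to $2\phi(r)$. Since $K$ commutes with translations, we have, with $\mathbf1=(1,\dots,1)$,
\begin{equation}\label{homog}
x(r+t\mathbf1)=e^{t/h}x(r)\quad\text{and}\quad\phi(r+t\mathbf1)=e^{t/h}\phi(r).
\end{equation}

Mark with a tilde the objects attached to a second parameter $\tilde r$. The bounded function $\tilde y-y$ equals $K\tilde P(\tilde y-y)+K(\tilde P-P)y$, and therefore it equals $\tilde R(\tilde P-P)y$. Hence $r\mapsto y-y^0$ is a $C^1$ map into $L^1\cap C_b$, with
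\begin{equation}\label{deriv}
\partial_jy_i(s)=-R_{ij}(s,r_j)\phi_j,\qquad\partial_j:=\partial/\partial r_j.
\end{equation}
The derivative $y'=B(k'*Py)$ is continuous in $(r,s)$. So $x$ and $\phi$ are $C^1$ functions of $r$.

\begin{claim}\label{orth}
The vectors $\phi_j^{-1}\partial_jx$, $j=1,\dots,m$, form an orthonormal basis of $\R^m$.
\end{claim}

\begin{proof}
Regard $c\in\R^m$ as a constant function and put $z:=c-RQc$. By (\ref{deriv}) and the symmetry of $R$,
\begin{equation}\label{da}
\langle c,\partial_ja\rangle=\phi_j\,z_j(r_j).
\end{equation}
Since $Kc=Bc$, we have $z=Gc+KPz$. The function $KQc$ decays exponentially at $+\infty$, so $PKQc$ and then $PRQc$ belong to $L^1$. The identity $RQc=KQc+K(PRQc)$ now shows that $z$ is $C^1$, that $z'\in L^1$, and that $z(+\infty)=c$. Thus $w:=Pz$ has bounded variation, with $w(-\infty)=0$ and $w(+\infty)=c$.

We compute $\int\langle z,dw\rangle$ in two ways. (This is an analogue of Hopf's formula for the boundary value in the Milne problem \cite{hopf}.) First, $w_j$ jumps by $z_j(r_j)$ at $r_j$ and equals $z_j$ afterwards. Hence
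\[
\int\langle z,dw\rangle=\frac12|c|^2+\frac12\sum_jz_j(r_j)^2.
\]
Second, let $k_1(s):=\int_{-\infty}^sk$. Then $Kw(s)=\int k_1(s-s')B\,dw(s')$. Since $k_1(s)+k_1(-s)=1$ and $B$ is symmetric, we get $\int\langle Kw,dw\rangle=\frac12\langle Bc,c\rangle$. As $z=Gc+Kw$, this gives
\[
\int\langle z,dw\rangle=\langle Gc,c\rangle+\frac12\langle Bc,c\rangle.
\]
Comparing the two expressions, we obtain $\sum_jz_j(r_j)^2=\langle Gc,c\rangle$. By (\ref{da}), the matrix $M:=(\phi_j^{-1}\partial_ja_i)_{ij}$ satisfies $MM^T=G$. Therefore $M^TG^{-1}M=I$, which is the claim.
\end{proof}

\begin{claim}\label{spec}
The matrix $J:=(2\phi_j^{-1}\partial_j\phi_i)_{ij}$ is symmetric, and its spectrum lies in $[2/h,1]$.
\end{claim}

\begin{proof}
For $i\neq j$, (\ref{deriv}) gives $J_{ij}=-2R_{ij}(r_i,r_j)=J_{ji}\leq0$. By (\ref{homog}) we have $J\phi=(2/h)\phi$. The entries of $\phi$ are positive, so the Perron--Frobenius theorem shows that $2/h$ is the least eigenvalue of $J$.

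For the upper bound we pass to the variables $u_i:=e^{r_i}$. For $\lambda\geq0$ put
\[
Y_i^n(\lambda,u):=(\lambda+u_i)^{-1/2}\big((KP)^ny^0\big)_i\big(\log(\lambda+u_i)\big).
\]
Then $Y^0_i=p_i(\lambda+u_i)^{1/h-1/2}$. Since $k(\log(\ell/\ell'))=\sqrt{\ell\ell'}/(\pi(\ell+\ell'))$ for $\ell,\ell'>0$, we also have
\[
Y_i^{n+1}(\lambda,u)=\sum_j\frac{B_{ij}}{\pi}\int_0^\infty\frac{Y_j^n(\lambda',u)}{\lambda+\lambda'+u_i+u_j}\,d\lambda'.
\]
Consider the finite functions of $u\in(0,\infty)^m$ which are Laplace transforms of positive measures on $[0,\infty)^m$. This class is closed under products, and under positive mixtures and pointwise limits whenever these are finite. It contains $Y_i^0(\lambda,\cdot)$, since $h>2$, and it contains $(\lambda+\lambda'+u_i+u_j)^{-1}$. By induction it contains every $Y_i^n(\lambda,\cdot)$, and hence also $\phi_i^2/u_i=\lim_nY_i^n(0,u)^2$. Write
\[
\frac{\phi_i^2}{u_i}=\int e^{-\langle u,t\rangle}d\eta_i(t).
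\]
Differentiation in $u_j$ gives
\begin{equation}\label{lap}
\frac{\phi_i\phi_j}{u_iu_j}(I-J)_{ij}=\int t_je^{-\langle u,t\rangle}d\eta_i(t).
\end{equation}
The left side is symmetric in $i,j$, so $t_j\eta_i=t_i\eta_j$ by the uniqueness of Laplace transforms. On $\{t\neq0\}$ put $\eta:=(\sum_jt_j)^{-1}\sum_j\eta_j$. Then $\eta_i=t_i\eta$ on this set. The right side of (\ref{lap}) is therefore $\int t_it_je^{-\langle u,t\rangle}d\eta(t)$, which is a positive semidefinite matrix. Hence $J\leq I$.
\end{proof}

By the two claims, $a$ and $2\phi$ are local diffeomorphisms from $\R^m$ to $(0,\infty)^m$. We check that they are proper. Let $y^*$ be the function $y$ for $r=0$. From $|k'|\leq k/2$ we get $y_i^*(s)\geq e^{s/2}y_i^*(0)$ for $s\leq0$. If $\max_jr_j=0$, then $y^*\leq y\leq y^0$, and so
\begin{equation}\label{proper}
c_1e^{r_i/2}\leq a_i(r),\ \phi_i(r)\leq c_2e^{r_i/h}
\end{equation}
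with positive constants independent of $r$. Together with (\ref{homog}), this proves properness. Both maps are thus coverings of a simply connected space, and hence diffeomorphisms.

Define $\Phi$ on the interior of $C$ by $\Phi(x(r)):=2\phi(r)$. In the basis of Claim \ref{orth} its differential is $J$. Since the domain and the range are convex, Claim \ref{spec} gives the two Lipschitz bounds. So $\Phi$ extends to a bijection of the closures with the same bounds. It is homogeneous by (\ref{homog}). By (\ref{homog}) and (\ref{proper}), on the unit sphere $a_i\to0$ if and only if $\phi_i\to0$, so the walls correspond. Finally, $x/h=\sum_j\partial_jx$ has norm $|\phi|$ by Claim \ref{orth}. This gives $|\Phi(x)|=2|x|/h$.

It remains to prove optimality. Let $\Psi$ be a $1$-Lipschitz bijection which matches the walls and whose inverse is $D$-Lipschitz. Then $\Psi(0)=0$. With $\zeta$ as in Lemma \ref{coxeter}, the curve $\Psi\circ\zeta$ joins two orthogonal vectors and stays at distance at least $1/D$ from $0$. Its length is at least $\pi/(2D)$ and at most $\pi/h$. Hence $D\geq h/2$.
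\end{proof}

\subsection{The upper bounds}
Throughout this subsection $\kappa:=2/h$.

\begin{lem}\label{straight}
Let $T$ be a tangent cone of a space of type $(m,h)$. There are a flag complex $\Delta$, whose vertices can be colored with $m$ colors so that adjacent vertices get different colors, and a positively homogeneous bijection $\Phi:T\to O(\Delta)$ such that
\[
|\Phi(x)|=\kappa|x|\quad\text{and}\quad\kappa\,d(x,x')\leq d_O(\Phi(x),\Phi(x'))\leq d(x,x').
\]
\end{lem}

\begin{proof}
A line is the cone over a set of two points. So $T$ is a product of cones over irreducible buildings $\Delta_l$ with Coxeter numbers $h_l\leq h$. Let $\Phi^l$ be the map of Theorem \ref{main3} for the type of $\Delta_l$. Send $(c,x)\in\Cone(\Delta_l)$ to the point of $O(\Delta_l)$ whose coordinate at $v_i(c)$ is $(h_l/h)\Phi^l_i(x)$. Since $\Phi^l$ matches the faces, this is a well-defined bijection. It satisfies the required bounds on each chamber, and hence everywhere, because both metrics are glued length metrics. Now take the product of these maps. The product of the $O(\Delta_l)$ is the orthant space of the join of the $\Delta_l$, and we color each vertex by its type.
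\end{proof}

Fujiwara and Toyoda \cite{ft} proved that $\delta\leq1/2$ for CAT$(0)$ cube complexes. For the exact constant we need a statement on orthant spaces without any loss.

\begin{lem}\label{orthant}
Let $\Delta$ be a flag complex and $\nu$ a finitely supported probability measure on $O(\Delta)$. Assume that $0$ minimizes $z\mapsto\int d_O(\xi,z)^2d\nu(\xi)$. Then there is a $1$-Lipschitz map $\psi$ from $\supp\nu$ to a Euclidean space such that $|\psi(\xi)|=|\xi|$ and $\int\psi\,d\nu=0$.
\end{lem}

\begin{proof}
Setting some coordinates to zero is a $1$-Lipschitz retraction onto the orthant space of a full subcomplex. We may therefore assume that the vertex set is $\{1,\dots,n\}$. Let $S_j$ be the set of those $i<j$ which are not adjacent to $j$. For $\lambda>0$ we define Riemannian metrics $g_j$ on $\R^j$ by
\[
g_1:=d\xi_1^2,\qquad g_j:=g_{j-1}+(1+\lambda\rho_j^2)^2d\xi_j^2,
\]
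where $\rho_j$ is the $g_{j-1}$-distance to $L_j:=\{\xi\in\R^{j-1}\mid\xi_i=0\text{ for }i\in S_j\}$.

By induction, $(\R^j,g_j)$ is a Hadamard manifold on which the changes of sign of the coordinates act isometrically. Indeed, $L_j$ is the fixed set of a group of isometries of $g_{j-1}$, and so it is a complete totally geodesic submanifold. Hence $\rho_j^2$ is smooth and convex, and it is invariant under changes of sign. The warped product of a Hadamard manifold with $\R$ by a smooth positive convex function is again a Hadamard manifold \cite{bo}.

Let $d_\lambda$ be the distance of $g_n$. Each $g_j$ dominates the Euclidean metric, so $\rho_j\geq|\xi_i|$ for $i\in S_j$. The restriction of $g_n$ to each orthant of $O(\Delta)$ is Euclidean. Therefore $d_\lambda\leq d_O$ and $d_\lambda(0,\xi)=|\xi|$ on $O(\Delta)$. Let $b_\lambda$ be the barycenter of $\nu$ for $d_\lambda$. By (\ref{varineq}),
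\begin{equation}\label{gap}
d_\lambda(0,b_\lambda)^2\leq\int|\xi|^2d\nu-\int d_\lambda(\xi,b_\lambda)^2d\nu.
\end{equation}

\begin{claim}
We have $d_\lambda(0,b_\lambda)\to0$ along a sequence $\lambda\to\infty$.
\end{claim}

\begin{proof}
By (\ref{gap}), the geodesics $\gamma^\lambda:[0,1]\to\R^n$ from the points $\xi\in\supp\nu$ to $b_\lambda$ have bounded speed. Along a sequence $\lambda\to\infty$, the points $b_\lambda$ converge to some $b_\infty\in\R^n$, and each of these geodesics converges uniformly to a Lipschitz curve $\gamma$. The Euclidean length of $\gamma$ is at most $\liminf d_\lambda(\xi,b_\lambda)$. If $i\in S_j$, then $(1+\lambda(\gamma_i^\lambda)^2)|\dot\gamma^\lambda_j|$ is bounded. Consequently,
\begin{equation}\label{horiz}
\text{if $i\in S_j$, then $\gamma_j$ is constant on each component of $\{\gamma_i\neq0\}$.}
\end{equation}

Define $\Pi:\R^n\to\R^n$ by descending induction on the coordinate. Put $\Pi_i(\xi):=|\xi_i|$ if $\Pi_j(\xi)=0$ for every $j$ with $i\in S_j$, and $\Pi_i(\xi):=0$ otherwise. Since $\Delta$ is flag, $\Pi$ takes values in $O(\Delta)$, and it is the identity there.

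Although $\Pi$ is discontinuous, each $\Pi_i\circ\gamma$ is Lipschitz, with derivative at most $|\dot\gamma_i|$ in absolute value almost everywhere. Indeed, suppose this is known for all $j>i$. By (\ref{horiz}), the functions $\Pi_j\circ\gamma$ with $i\in S_j$ are constant on each component of $\{\gamma_i\neq0\}$. So on each component $\Pi_i\circ\gamma$ is either $|\gamma_i|$ or $0$, and it vanishes elsewhere. This proves the assertion for $i$.

It follows that $d_O(\xi,\Pi(b_\infty))\leq\liminf d_\lambda(\xi,b_\lambda)$ for every $\xi\in\supp\nu$. By the assumption on $\nu$, we get $\liminf\int d_\lambda(\xi,b_\lambda)^2d\nu\geq\int|\xi|^2d\nu$. The claim follows from (\ref{gap}).
\end{proof}

Identify the tangent spaces at the points $b_\lambda$ isometrically with $\R^n$. The maps $\exp_{b_\lambda}^{-1}$ are $1$-Lipschitz on $(\supp\nu,d_O)$ and have mean zero. By the claim, their norms at $\xi$ tend to $|\xi|$. Any subsequential limit is the required map.
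\end{proof}

\begin{proof}[Proof of Theorem \ref{main1} (1)]
Let $\nu$ be finitely supported and put $b:=b(\nu)$. Take $\Phi:T_bN\to O(\Delta)$ from Lemma \ref{straight} and put $g:=\Phi\circ\log_b$. By (\ref{first}), for any $z\in O(\Delta)$,
\[
\int d_O(g(y),z)^2d\nu\geq\kappa^2\int d(\log_by,\Phi^{-1}(z))^2d\nu\geq\kappa^2\Var(\nu)=\int|g|^2d\nu.
\]
So Lemma \ref{orthant} applies to $g_*\nu$ and gives a map $\psi$. Apply (\ref{cone}) in both cones. Since $\Phi$ is homogeneous and $1$-Lipschitz and multiplies norms by $\kappa$, we obtain
\[
d_O(\Phi(x),\Phi(x'))^2+(1-\kappa^2)(|x|-|x'|)^2\leq d(x,x')^2.
\]
Hence
\[
y\mapsto\big(\psi(g(y)),\ \sqrt{1-\kappa^2}\,d(b,y)\big)
\]
is a realization of $\nu$. The squared norm of its mean is $(1-\kappa^2)(\int d(b,y)\,d\nu)^2$, which is at most $(1-\kappa^2)\Var(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2} (1)]
The distance from $f$ to a fixed point is a real $1$-Lipschitz function, so $f$ has a finite second moment. Put $b:=\E(f)$, $f_0:=\log_b\circ f$ and $g:=\Phi\circ f_0$, with $\Phi$ from Lemma \ref{straight}. By (\ref{first}) and (\ref{root2}),
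\[
2\Var(f)\leq\iint d(f_0(x),f_0(x'))^2d\mu_Xd\mu_X\leq\frac{h^2}{2}\iint|g(x)-g(x')|^2d\mu_Xd\mu_X.
\]
Since $X$ is separable, only countably many coordinates $g_v$ are not identically zero. Give them independent random signs $\varepsilon_v$. For each color $i$, let $u_i$ be the sum of $\varepsilon_vg_v$ over the vertices $v$ of that color. A simplex has at most one vertex of each color, so $u_i$ is $1$-Lipschitz. The average of $\sum_i|u_i(x)-u_i(x')|^2$ over the signs is $|g(x)-g(x')|^2$. The last double integral is therefore at most $2m\ObsVar(X)$, and the variance bound follows.

If $X$ is $\sigma$-subgaussian, the $1$-Lipschitz function $d(f,b)$ thus has mean at most $h\sigma\sqrt{m/2}$. This gives the tail estimate.
\end{proof}

\subsection{The lower bounds}
The remaining statements are invariant under scaling. By Subsection 2.1, it suffices to construct bounded examples in $\Cone(\Delta_q)$.

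Assume that $m\geq2$. Let $\mathcal H$ be the $L^2$-space of the uniform probability measure on the chambers of $\Delta_q$, and $\mathcal H_0$ the subspace of functions of mean zero. Let $E_i$ be the orthogonal projection which averages over the $q+1$ chambers containing a given $i$-th panel. The $E_i$ with $i\in I_+$ commute, and so do those with $i\in I_-$. We denote their products by $E_+$ and $E_-$.

We shall use Jordan's decomposition for two orthogonal projections of $\mathcal H$. The space is an orthogonal sum of lines and planes invariant under both, and on each plane the two maps project onto lines forming an angle in $(0,\pi/2)$. The next lemma is in the spirit of the angle criterion of Kassabov \cite{kas}, and its proof imitates Dobrushin's contraction argument.

\begin{lem}\label{angle}
The norm of $E_+E_-$ on $\mathcal H_0$ is at most $\cos\omega$, where $\omega$ is as in Theorem \ref{main1}.
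\end{lem}

\begin{proof}
Put $t:=2\sqrt q/(q+1)$ and $D_i:=1-E_i$. For $i\neq j$, each residue of type $\{i,j\}$ is a generalized $m_{ij}$-gon of order $(q,q)$. The eigenvalues of its incidence graph other than $\pm(q+1)$ are at most $2\sqrt q\cos(\pi/m_{ij})$ in absolute value \cite{fh}. Hence the angles in Jordan's decomposition for $E_i,E_j$ have cosines at most $tB_{ij}$. Write $w\in\mathcal H$ as $w'+w''$, with $w'$ in the sum of the lines and $w''$ in the sum of the planes. Then
\[
D_jE_iw=(E_iD_jw'+D_jw'')-D_jD_iw'',
\]
and so
\[
\|D_jE_iw\|\leq\|D_jw\|+tB_{ij}\|D_iw\|.
\]

Let $D(w)\in\R^m$ have the entries $\|D_iw\|$. Apply the last inequality successively to the factors of $E_\pm$. We find that if $E_\mp w=w$, then $D(E_\pm w)\leq tB\,D(w)$ entrywise.

Now let $w\in\mathcal H_0$ be an eigenvector of $E_+E_-E_+$ with eigenvalue $\lambda>0$. Then $E_+w=w$, and so $\lambda D(w)\leq(tB)^2D(w)$. Also $D(w)\neq0$, because any two chambers are joined by a gallery. Hence $\lambda\leq t^2\|B\|^2=\cos^2\omega$.
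\end{proof}

\begin{proof}[Proof of Theorem \ref{main1} (2)]
In rank one the asserted bound is $0$, so let $m\geq2$. Put $\theta:=\pi/h$.

\begin{claim}\label{wirt}
Let $F:[0,\theta]\to\mathcal H$ be Lipschitz, with $E_+F(0)=F(0)$ and $E_-F(\theta)=F(\theta)$. Assume that the mean of $F$ over $[0,\theta]$ and the chambers is zero. Then
\[
\int_0^\theta\|F\|^2ds\leq\Big(\frac\theta\omega\Big)^2\int_0^\theta\|F'\|^2ds.
\]
\end{claim}

\begin{proof}
We treat separately the constants and the summands of Jordan's decomposition of $\mathcal H_0$ for $E_+,E_-$. The constant component has mean zero on $[0,\theta]$, so Wirtinger's inequality holds for it with the constant $(\theta/\pi)^2$. On a line in $\mathcal H_0$, one of $E_\pm$ vanishes by Lemma \ref{angle}. The component then vanishes at an endpoint, and the constant is $(2\theta/\pi)^2$. Both constants are at most $(\theta/\omega)^2$.

On a plane, the angle $\omega'$ lies in $[\omega,\pi/2)$ by Lemma \ref{angle}. Identify the plane with $\mathbb C$ so that the component $F_1$ satisfies $F_1(0)\in\R$ and $F_1(\theta)\in e^{i\omega'}\R$. Reflection in the second line extends $F_1$ to $[0,2\theta]$, with $F_1(2\theta)=e^{2i\omega'}F_1(0)$. Expand it in the orthogonal basis $e^{i(\omega'+\pi l)s/\theta}$, $l\in\mathbb Z$. Since $|\omega'+\pi l|\geq\omega$ for all $l$, the inequality follows.
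\end{proof}

Let $\nu_n$ be the law of $(c,\zeta(l\theta/n))$, where the chamber $c$ and $l\in\{0,\dots,n\}$ are uniform and independent. This measure is invariant under $\mathbf G(\mathbb F_q)$. So its barycenter is $0$ and its variance is $1$.

Let $\psi$ be a realization of $\nu_n$. For each $c$, interpolate the values $\psi(c,\zeta(l\theta/n))$ linearly to a $1$-Lipschitz curve $s\mapsto F(s)(c)$ in the unit ball. By Lemma \ref{coxeter}, each coordinate of $F$ satisfies the boundary conditions of Claim \ref{wirt}. Subtract the mean, apply the claim, and sum over the coordinates. This shows that the variance of $F$ over $(s,c)$ is at most $(\theta/\omega)^2$. It differs from the variance of $\psi$ by $O(1/n)$, uniformly in $\psi$. Hence
\[
1-\Big|\int\psi\,d\nu_n\Big|^2\leq\Big(\frac\theta\omega\Big)^2+O(1/n).
\]
Letting $n\to\infty$ proves the lower bound. The last assertions follow from part (1), since $\omega\to\pi/2$ as $q\to\infty$.
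\end{proof}

For Theorem \ref{main2} (2) we need one more lemma. From now on $L$ denotes universal constants which may change from line to line. The set $A:=[-1,-\frac12]\times[\frac12,1]$ has normalized area $1/16$ in $[-1,1]^2$. Let $Z_q$ be the length space obtained by gluing $q+1$ copies of $[-1,1]^2$, called sheets, along $A$. We give it the image of the uniform probability measure on the disjoint union of the sheets.

\begin{lem}\label{sheets}
The space $Z_q$ satisfies $T_2(L)$, with $L$ independent of $q$.
\end{lem}

\begin{proof}
Let $\nu$ have finite relative entropy $H$. Lift its density to the disjoint union of the sheets, and let $\rho_e$ be the mean density on the sheet $e$. Then $H$ is the sum of the conditional entropy within the sheets and the average of $\rho_e\log\rho_e-\rho_e+1$ over $e$. In particular, the average of $\min\{|\rho_e-1|,(\rho_e-1)^2\}$ is at most $LH$. We transport $\nu$ to the reference measure in three steps, each of quadratic cost at most $LH$.

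First, replace the density on each sheet by the constant $\rho_e$. The cost is bounded by $T_2$ for the square.

Second, on each sheet with $|\rho_e-1|\leq1/16$, replace this constant by the density $1+16(\rho_e-1)1_A$, which has the same mass. Relative entropy is bounded by the $\chi^2$-divergence. So $T_2$ for the square bounds the cost by $L(\rho_e-1)^2$ times the weight $1/(q+1)$ of the sheet.

The resulting measure on $Z_q$ has constant density on $A$, and density $1$ on the rest of the sheets just treated. Its total variation distance from the reference measure is thus at most the sum of $|\rho_e-1|/(q+1)$ over the other sheets, and this sum is at most $LH$. Since $Z_q$ has diameter at most $6$, this bounds the cost of the third step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2} (2)]
If $m\leq4$, then $mh^2$ is bounded, and we take for $X$ two points of the building with equal masses. Let $m\geq5$. Then $\Delta_q$ has a vertex whose link is the building $\Delta'$ of flags in $\mathbb F_q^m$, of type $A_{m-1}$. Near the corresponding ray, $\Cone(\Delta_q)$ is isometric to $T:=\R\times\Cone(\Delta')$. So it suffices to find a bounded example in $T$.

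The space $T$ is glued from copies of $\{x\in\R^m\mid x_1\geq\dots\geq x_m\}$, one for each chamber of $\Delta'$. We now use the notation $E_\pm$ for $\Delta'$, with $I_+$ the odd and $I_-$ the even indices in $\{1,\dots,m-1\}$.

Let $\chi$ be the nearest point projection of $\R$ onto $[-\frac12,\frac12]$. For $\tau\in[-1,1]^m$ put
\[
x_j(\tau):=\frac{m+1}2-j+\chi(\tau_j).
\]
Then $x_i(\tau)\geq x_{i+1}(\tau)$, with equality when $(\tau_i,\tau_{i+1})\in A$. Let $\Omega$ be the product of the set of chambers and $[-1,1]^m$, with the uniform measure. Let $X\subset T$ be the image of $\Omega$ under $(c,\tau)\mapsto(c,x(\tau))$, with the induced metric and the image measure. Let $f$ be the inclusion. By symmetry $\E(f)$ lies on the line $\R\times\{0\}$, that is, on $\{x_1=\dots=x_m\}$. Jensen's inequality therefore gives
\begin{equation}\label{large}
\Var(f)\geq\sum_{j=1}^m\Big(\frac{m+1}2-j\Big)^2=\frac{m^3-m}{12}.
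\end{equation}

Let $u$ be a $1$-Lipschitz function on $X$ of mean zero, regarded as a function on $\Omega$. Let $\bar u(c)$ be its average over $\tau$. We write $\mathcal E_\pm$ for the conditional expectation given the residue of type $I_\pm$ which contains $c$, so that $\mathcal E_\pm u=E_\pm\bar u$.

Such a residue is a product of sets of $q+1$ elements, indexed by $i\in I_\pm$, and the pairs $\{i,i+1\}$ with $i\in I_\pm$ are disjoint. Over one residue, the map $\Omega\to X$ therefore factors through an $\ell^2$-product of copies of $Z_q$ and at most two intervals. The induced map is $1$-Lipschitz on each product of sheets, and hence on the whole product. By Lemma \ref{sheets} and Theorem \ref{t2},
\begin{equation}\label{fiber}
\int_\Omega e^{\lambda(u-\mathcal E_\pm u)}\leq e^{L\lambda^2}\qquad(\lambda\in\R).
\end{equation}

Now write
\[
u=(u-\mathcal E_+u)+\mathcal E_+(u-\mathcal E_-u)+w,\qquad w:=E_+E_-\bar u.
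\]
The first term satisfies the bound (\ref{fiber}), and so does the second, by Jensen's inequality. By Lemma \ref{angle},
\[
\|w\|_2\leq\frac{2\sqrt q}{q+1}\|u\|_2\leq\frac{2\sqrt2}3\|u\|_2.
\]
Hence $\|u\|_2\leq L$. Thus $\ObsVar(X)\leq L$ for every $q$.

Moreover, $w$ has mean zero, $\|w\|_2\leq L/\sqrt q$, and $|w|\leq\operatorname{diam}X\leq Lm^{3/2}$. If $q$ is large enough in terms of $m$, it follows that
\[
\int_\Omega e^{w^2}\leq1+e^{Lm^3}\|w\|_2^2\leq2.
\]
Then $w$ also satisfies a bound of the form (\ref{fiber}). By H\"older's inequality so does $u$, and $X$ is $L$-subgaussian. Since $h\leq4m$, both assertions now follow from (\ref{large}).
\end{proof}

\end{document}
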